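# A Short Proof that Stationary and Fixed-Point Stackelberg Equilibria Coincide under Myopic Follower Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bucarey, Della Vecchia, Jean-Marie and Ordóñez proved that a finite discounted stochastic game with Myopic Follower Strategy (MFS) has a Stationary Strong Stackelberg Equilibrium (SSSE) which corresponds to a Fixed Point Equilibrium (FPE). We give a short, self-contained proof of this theorem and of the converse correspondence. Under MFS, the two notions are the global and the local optimality conditions of a single control problem. One matrix identity shows that these conditions are equivalent, and compactness provides a solution. The proof needs no fixed-point theorem and no classification of games with MFS.

**Key-words:** Stochastic games, Stackelberg equilibrium, Policy improvement

## 1 Introduction

In a stochastic Stackelberg game, a leader announces a strategy and a follower optimizes against it. A stationary commitment that is best from one initial state may be poor from another, so an equilibrium can fail to exist. The main existence theorem of Bucarey, Della Vecchia, Jean-Marie and Ordóñez [2, Theorem 6] gives a condition on the follower that rules this out. This note gives a simpler proof of that theorem.

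We first describe the problem, the earlier work and the new argument, and then fix the notation.

### 1.1 Problem Statement

Two solution concepts are compared in [2]. In an SSSE, the leader chooses a whole stationary strategy, which must be best from every initial state. In an FPE, she solves a one-step Stackelberg game at each state, with the equilibrium's own values as terminal rewards. In both cases the follower resolves indifference in the leader's favor.

A game is with MFS when the follower's one-step best responses do not depend on his terminal reward. The problem is to show that both equilibria then exist and agree.

### 1.2 Related bibliography

The theorem is from the report [2], and it is also announced in the abstract of the journal version [3]. Our numbering and comparisons refer to the report, since we have not consulted the full text of [3].

The proof in [2] has three stages.

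1. It constructs reduced operators for the leader, proves contraction and monotonicity properties, and obtains an FPE from Banach's theorem (Lemma 2, Theorems 1 and 5).
2. It shows that in a game with MFS, either the follower's discount factor is zero or the leader alone controls the transitions (Lemma 5). This classification is used to compute the follower's reaction set.
3. It solves a tie-breaking Markov Decision Process (MDP) for each leader strategy, and compares the upper envelope of the resulting values with the fixed point (Lemma 3, Theorem 6).

Kudo and Akimoto [7, Theorem 5] describe what a fixed point of the dynamic programming operator optimizes in a general game. Their statement assumes that the fixed point and the leader's one-step maximizers exist, and that the follower's one-step response is unique. Zhong, Yang, Wang and Jordan [9] study learning against myopic followers over a finite horizon.

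Several ideas used below are borrowed. Lemma 1 is the policy improvement principle of Howard [6] and Blackwell [1], which we reprove in full. Solving an MDP's optimality equations by an extremal choice of the value vector appears, with a lexicographic criterion, in Schweitzer [8]. Optimizing over a commitment together with a best response to it is standard in static games [4]. Gan, Majumdar, Radanovic and Singla [5, Section 3] use the dynamic form of this idea, an auxiliary MDP of incentive-compatible choices, for the persuasion of a myopic agent.

### 1.3 Contribution

Our contribution is the proof. Two observations shorten it.

First, MFS can be applied with the follower's own value function as terminal reward. This gives his reaction set at once and makes stage 2 unnecessary.

Second, the pairs formed by a commitment and a best response make up a compact set that is a product over the states. On this set, the definition of SSSE expresses optimality, and the definition of FPE expresses that no one-step improvement exists. Lemma 1 identifies the two conditions and produces a pair satisfying them, which replaces stages 1 and 3.

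The argument also shows that every SSSE corresponds to an FPE. It avoids maximizing the leader's payoff as a function of her mixed action alone, which is discontinuous in general. Section 2 proves Lemma 1. Section 3 proves the theorem and then recovers the convergence of Value Iteration and Policy Iteration under MFS.

### 1.4 Notation and definitions

The model is that of [2]. The state space $\mathcal S$ is finite. At state $s$, the leader $A$ and the follower $B$ have finite nonempty action sets $\mathcal A_s$ and $\mathcal B_s$. Actions $(a,b)$ give player $i\in\{A,B\}$ the reward $r_i^{ab}(s)$ and lead to state $z$ with probability $Q^{ab}(z|s)$. Player $i$ has discount factor $\beta_i\in[0,1)$. Vectors in $\mathbb R^{\mathcal S}$ are compared coordinatewise.

**Strategies.** The sets of stationary strategies are $W_A=\prod_s\mathbb P(\mathcal A_s)$ and $W_B=\prod_s\mathbb P(\mathcal B_s)$. We identify an action with its point mass, and extend $r_i$ and $Q$ bilinearly to mixed actions. A pair $p=(f,g)\in W_A\times W_B$ is viewed as the family of its components $p(s)=(f(s),g(s))$. It determines a reward vector $r_i^p$ and a stochastic matrix $Q^p$, whose rows at $s$ depend only on $p(s)$.

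**Values.** The value of $p$ to player $i$ is

$$V_i^p=(I-\beta_iQ^p)^{-1}r_i^p,\qquad (I-\beta_iQ^p)^{-1}=I+\beta_iQ^p+(\beta_iQ^p)^2+\cdots. \tag{1}$$

The series converges uniformly in $p$, so $V_i^p$ is continuous in $p$. We write $V^p=(V_A^p,V_B^p)$.

**Reaction sets.** For $f\in W_A$, the follower's best responses and strong best responses are

$$\begin{aligned}
R_B(f)&=\Big\{g\in\textstyle\prod_s\mathcal B_s : V_B^{fg}\ge V_B^{fk}\text{ for all }k\in W_B\Big\},\\
SR_B(f)&=\big\{g\in R_B(f): V_A^{fg}\ge V_A^{fk}\text{ for all }k\in R_B(f)\big\}.
\end{aligned}$$

His actual response $\gamma_B(f)$ is the greatest element of $SR_B(f)$ for a fixed total order on $W_B$. The proof will show that these sets are nonempty under MFS.

**Definition 1 (SSSE).** A pair $(f,g)$ is an SSSE if

i/ $g=\gamma_B(f)$;

ii/ $V_A^{fg}\ge V_A^{h\gamma_B(h)}$ for all $h\in W_A$.

## 2 Operators and Fixed Points

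### 2.1 Definition of operators

For $c\in\mathbb P(\mathcal A_s)\times\mathbb P(\mathcal B_s)$ and $u\in\mathbb R^{\mathcal S}$, put

$$(T_i^cu)(s)=r_i^c(s)+\beta_i\sum_zQ^c(z|s)\,u(z).$$

Using $c=p(s)$ at each state gives the operator $T_i^pu=r_i^p+\beta_iQ^pu$. By (1), $T_i^pV_i^p=V_i^p$.

**Extended reaction sets.** For a mixed action $x\in\mathbb P(\mathcal A_s)$ and terminal rewards $v=(v_A,v_B)$, let

$$\begin{aligned}
R_B(s,x,v_B)&=\operatorname*{argmax}_{b\in\mathcal B_s}\,(T_B^{xb}v_B)(s),\\
SR_B(s,x,v)&=\operatorname*{argmax}_{b\in R_B(s,x,v_B)}(T_A^{xb}v_A)(s),\\
\gamma_B(s,x,v)&=\max SR_B(s,x,v),\\
R_A(s,v)&=\operatorname*{argmax}_{x\in\mathbb P(\mathcal A_s)}\,(T_A^{x\gamma_B(s,x,v)}v_A)(s).
\end{aligned}$$

The third line refers to a fixed total order on $\mathcal B_s$.

**Definition 2 (FPE).** A pair $(f,g)$ is an FPE if, for $v=V^{fg}$ and every $s$,

i/ $g(s)=\gamma_B(s,f(s),v)$;

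ii/ $f(s)\in R_A(s,v)$.

These are the conditions of [2, Definition 3]. They say that the one-step Stackelberg games with terminal rewards $v$ are solved by $(f,g)$ and return the values $v$.

**Tie-breaking orders.** In [2], one symbol denotes both the order on strategies and the orders on actions. We call these orders *consistent* if the greatest element of every nonempty product $\prod_sE_s$, with $E_s\subset\mathcal B_s$, is $(\max E_s)_s$. The lexicographic order is an example. Some such link is needed for the two equilibria to be literally the same pairs, as a game with all rewards zero shows. Theorem 1 also covers unrelated orders.

### 2.2 Properties of operators

For any two pairs $p,q$ and either player $i$,

$$V_i^q-V_i^p=(I-\beta_iQ^q)^{-1}\,\big(T_i^qV_i^p-V_i^p\big). \tag{2}$$

Indeed, multiplying either side by $I-\beta_iQ^q$ gives $r_i^q+\beta_iQ^qV_i^p-V_i^p$.

Consider a set of pairs of the form $C=\prod_sC_s$, with $C_s\subset\mathbb P(\mathcal A_s)\times\mathbb P(\mathcal B_s)$. We say that $p\in C$ is

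- *$i$-optimal in $C$* if $V_i^p\ge V_i^q$ for all $q\in C$;
- *$i$-greedy in $C$* if, for every $s$, the component $p(s)$ maximizes $c\mapsto(T_i^cV_i^p)(s)$ over $C_s$. The maximum is then $V_i^p(s)$.

**Lemma 1.** *A pair is $i$-optimal in $C$ if and only if it is $i$-greedy in $C$. If $C$ is nonempty and compact, such a pair exists.*

*Proof.* Let $\Phi(p)=\sum_sV_i^p(s)$. We show that

$$p\text{ is optimal}\ \Rightarrow\ p\text{ maximizes }\Phi\text{ on }C\ \Rightarrow\ p\text{ is greedy}\ \Rightarrow\ p\text{ is optimal}.$$

The first implication is immediate.

For the second, suppose that $(T_i^cV_i^p)(s)>V_i^p(s)$ for some $s$ and some $c\in C_s$. Replace $p(s)$ by $c$ to obtain $q\in C$. The vector $d=T_i^qV_i^p-V_i^p$ is positive at $s$ and zero elsewhere. By (2) and the series in (1), $V_i^q-V_i^p\ge d$. Hence $\Phi(q)>\Phi(p)$.

For the third, a greedy $p$ satisfies $T_i^qV_i^p\le V_i^p$ for every $q\in C$. The inverse matrix in (2) is nonnegative, so $V_i^q\le V_i^p$.

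Finally, the continuous function $\Phi$ attains its maximum on a nonempty compact set. □

We now state the hypothesis of the theorem.

**Definition 3 (MFS, [2, Definition 4]).** The game is with Myopic Follower Strategy if, for all $s$ and $x$, the set $R_B(s,x,v_B)$ is the same for all $v_B\in\mathbb R^{\mathcal S}$. We then denote it by $R_B(s,x)$.

## 3 Existence Results for SSSE and FPE

### 3.1 Myopic Follower Strategies

**Theorem 1.** *A finite discounted stochastic game with MFS has an SSSE and an FPE. For every SSSE $(f,g)$ there is an FPE $(f,g')$ with the same values for both players, and conversely. If the tie-breaking orders are consistent, the SSSE and the FPE are exactly the same pairs.*

*Proof.* Define

$$K_s=\{(x,b): x\in\mathbb P(\mathcal A_s),\ b\in R_B(s,x)\},\qquad K=\prod_sK_s.$$

Taking $v_B=0$ shows that $(x,b)\in K_s$ if and only if $r_B^{xb}(s)\ge r_B^{xb'}(s)$ for all $b'\in\mathcal B_s$. Thus $K$ is nonempty and compact.

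*Step 1: $g\in R_B(f)$ if and only if $(f,g)\in K$.*

Let $g$ be deterministic. By definition, $g\in R_B(f)$ means that $(f,g)$ is $B$-optimal in $\{f\}\times W_B$. By Lemma 1, this means that it is $B$-greedy there. One-step payoffs are linear in the follower's mixed action, so the condition reads

$$g(s)\in R_B\big(s,f(s),V_B^{fg}\big)\quad\text{for all }s.$$

By MFS, the set on the right is $R_B(s,f(s))$, which proves the claim.

In particular, $R_B(f)$ is a nonempty finite product. Lemma 1, applied to player $A$ and $\{f\}\times R_B(f)$, gives $SR_B(f)\ne\emptyset$. So $\gamma_B(f)$ is well defined.

*Step 2: the leader's conditions are optimality and greediness in $K$.*

By Step 1, MFS and the definitions of the strong responses,

$$V_A^{h\gamma_B(h)}(s)=\max_{k:\,(h,k)\in K}V_A^{hk}(s),\qquad
\big(T_A^{x\gamma_B(s,x,v)}v_A\big)(s)=\max_{b:\,(x,b)\in K_s}(T_A^{xb}v_A)(s). \tag{3}$$

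Maximizing the first expression over $h$ is therefore maximizing over $K$. Maximizing the second over $x$ is maximizing over $K_s$. Hence:

- the SSSE are the $A$-optimal pairs $(f,g)$ of $K$ with $g=\gamma_B(f)$;
- the FPE are the $A$-greedy pairs $(f,g)$ of $K$ with $g(s)=\gamma_B(s,f(s),V^{fg})$ for all $s$.

By Lemma 1, the $A$-optimal and the $A$-greedy pairs of $K$ are the same, and at least one exists. Only the follower's choice among ties remains to be compared.

*Step 3: ties.*

Let $(f,g)$ be any $A$-optimal pair of $K$, and put $v=V^{fg}$. For $k\in R_B(f)$,

$$k\in SR_B(f)\iff V_A^{fk}=v_A\iff T_A^{fk}v_A=v_A\iff k(s)\in SR_B(s,f(s),v)\ \text{ for all }s.$$

The first equivalence holds because $(f,g)$ is optimal, the second by (2), and the third because $(f,g)$ is greedy. Together with Step 1, this gives

$$SR_B(f)=\prod_sSR_B(s,f(s),v). \tag{4}$$

Every $k$ in this set has $V_A^{fk}=v_A$, so $(f,k)$ is again optimal in $K$. It also has $V_B^{fk}=v_B$, since $k$ and $g$ are both best responses to $f$.

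Two elements of the set (4) are

$$g_1=\gamma_B(f),\qquad g_2=\big(\gamma_B(s,f(s),v)\big)_s.$$

By Step 2, $(f,g_1)$ is an SSSE and $(f,g_2)$ is an FPE, both with values $v$. This proves existence.

Any SSSE or FPE can serve as the starting pair $(f,g)$, in which case $g=g_1$ or $g=g_2$ respectively. This proves the correspondence in both directions. If the orders are consistent, (4) gives $g_1=g_2$. □

### 3.2 Value Iteration and Policy Iteration

The proof of Theorem 1 is complete. We add that the convergence of the leader's values under the two algorithms of [2, Sections 2.3 and 2.4] follows in a few lines.

Assume MFS. All equilibria are $A$-optimal in $K$, so they give the leader the same value $v_A^*$. By (3), her one-step Stackelberg value with terminal reward $u$ is

$$(\overline T_Au)(s)=\max_{c\in K_s}(T_A^cu)(s).$$

The maximum is attained because $K_s$ is compact.

*Value Iteration* starts from any $u^0$ and sets $u^n=\overline T_Au^{n-1}$. *Policy Iteration* starts from any $f_0\in W_A$. It evaluates $u^n=V_A^{f_n\gamma_B(f_n)}$ and then chooses $f_{n+1}(s)\in R_A(s,(u^n,0))$ for every $s$.

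**Corollary 1.** *In a finite discounted stochastic game with MFS, both algorithms satisfy*

$$\|u^n-v_A^*\|_\infty\le\beta_A^n\,\|u^0-v_A^*\|_\infty.$$

*For Policy Iteration, the sequence $(u^n)$ is also nondecreasing.*

*Proof.* An equilibrium is greedy, so $\overline T_Av_A^*=v_A^*$. Each map $u\mapsto(T_A^cu)(s)$ is $\beta_A$-Lipschitz for the supremum norm, and so is their maximum. Therefore

$$\|\overline T_Au-v_A^*\|_\infty\le\beta_A\|u-v_A^*\|_\infty, \tag{5}$$

which proves the bound for Value Iteration.

In Policy Iteration, $u^n$ is the value of a pair in $K$, so $d=\overline T_Au^n-u^n\ge0$. By the choice of $f_{n+1}$, some $q=(f_{n+1},k)\in K$ satisfies $T_A^qu^n=\overline T_Au^n$. Then (2) gives $V_A^q-u^n\ge d$, and so

$$u^n\le\overline T_Au^n\le V_A^q\le u^{n+1}\le v_A^*.$$

The third inequality is (3), and the last is the optimality of $v_A^*$. The bound now follows from (5). □

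## 4 Conclusions

In a finite discounted game with MFS, the follower's incentive constraints separate across states, and they are the same constraints for both solution concepts. Once this is seen, the theorem of [2] is the policy improvement principle on the set $K$. Without MFS the graph of $R_B$ need not be a product, so the change at a single state used in Lemma 1 may leave it. The counterexamples of [2, Section 4.3] show that the conclusion can then fail.
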